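# A Dichotomy for Approximate Subgraph Isomorphism on Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning methods for graphs often replace subgraph isomorphism by a polynomial-time relaxation whose error is not controlled. We determine, for every pair of minor-closed graph classes, whether an accurate relaxation exists. The underlying problem is to find a common subgraph with as many edges as possible, given one graph from each class. If the pair contains neither of two explicit obstructions, this problem has a polynomial-time approximation scheme for every fixed label alphabet. Otherwise it is NP-hard, even without labels, to distinguish a contained pattern from one that loses a constant fraction of its edges in every placement. The hard side includes planar graphs of treewidth two. On these graphs, unless P = NP, the maximum common subgraph has no approximation scheme, and graph edit distance cannot be estimated within every fixed fraction of the input size. The tractable side includes forests and outerplanar graphs compared with graphs that exclude any fixed minor. The main algorithmic tool is an approximation scheme for matchings with logarithmically many objectives, with error measured in the $\ell_1$ norm.

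## 1 Introduction

Many methods for graph data rest on one question: how much of a graph $P$ can be found in another graph $G$? The answer defines pattern features in graph mining and the edit distance in similarity search. Computing it exactly is NP-hard even for trees (Grohe et al., 2018), so relaxations are used in practice.

Our starting point is the metric learning method of Yoshida, Takeuchi and Karasuyama (2020). They introduce an *approximate subgraph isomorphism feature* (ASIF) and a graded version of it, both computed by recursive bipartite matching. Their pruning rules accept any score that is monotone under pattern growth. They give no bound on how far such a score can be from true containment.

We ask when *any* polynomial-time score can estimate the number of edges of $P$ that cannot be placed in $G$, up to a small fraction of $P$. Planar graphs are the natural test case, because they include most molecular graphs. The technique of Baker (1994) gives approximation schemes for a wide range of planar problems, so one might expect a scheme here as well.

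We show that none exists unless P = NP, and we locate the boundary exactly.

- For every pair of minor-closed classes and a fixed label alphabet, maximum common subgraph either has a polynomial-time approximation scheme (PTAS) or is NP-hard to approximate within some constant factor. Two explicit obstructions decide which case holds.
- Unlabeled planar graphs of treewidth two are on the hard side. The reason is that a vertex can carry $\Theta(\log n)$ bits of error-resistant information in the sizes of the structures attached to it.
- On the tractable side, the scheme gives a containment score that is provably accurate and is monotone along any mining tree.

Section 2 reviews earlier work, and Section 3 states the classification. Section 4 simplifies the inputs, and Section 5 gives the algorithms. Section 6 constructs the hard instances. Section 7 draws consequences for edit distance and pattern features. The longer proofs are in the appendix.

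## 2 Related Work

Exact subgraph isomorphism on restricted classes has been classified in considerable detail (Marx and Pilipczuk, 2014; Jansen and Marx, 2015; Bodlaender et al., 2020). Our simplest tractable case, in which the pattern is a matching plus boundedly many vertices, corresponds to the matching-splittable patterns of Jansen and Marx.

Kann (1992) studied the approximability of common subgraphs in general graphs. Additive error $\varepsilon n^2$ is achievable in quasipolynomial time (Arora et al., 2002), and in polynomial time for bounded VC dimension (Dahan et al., 2026). That error exceeds the size of a sparse graph. Bounded-degree planar graphs are determined up to $\varepsilon n$ edges by local statistics (Newman and Sohler, 2013). Our hard instances have unbounded degree.

The closest work is by Rautenbach and Werner (2024). For two forests they obtain a 4-approximation and a scheme with additive error $\varepsilon n$, and they name a PTAS as the next goal. Theorem 3.1 includes that case. We take from them the idea of rounding components to a catalogue of $O(\log n)$ shapes.

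Our structural tools are fractional treedepth-fragility (Dvořák and Sereni, 2019) and the cut trees of Gomory and Hu (1961). Matchings with a constant number of budgets are known to have approximation schemes (Chekuri et al., 2011), but we need $\Theta(\log n)$ objectives. For this we combine color-coding (Alon et al., 1995) with a dynamic program that stays near a line segment. The latter idea is related to the Steinitz-lemma algorithms of Eisenbrand and Weismantel (2018).

## 3 Formulation of Approximate Subgraph Isomorphism

### 3.1 Optimization problem

Vertices and edges carry labels from a fixed finite alphabet. For technical reasons we allow loops, where the loops at one vertex have distinct labels. Otherwise graphs are simple. Minors, degrees, connectivity and treedepth refer to the underlying unlabeled simple graph. We write $|G|$ for the number of edges, including loops, and ignore vertices that meet no edge.

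A *map* from $P$ to $G$ is a partial injection of vertices that preserves labels. It *keeps* an edge if the image of that edge is an edge with the same label. Let $\mathrm{mcs}(P,G)$ be the largest number of edges kept by a map. This quantity is symmetric in $P$ and $G$. The *containment defect* is

$$\mathrm{def}(P\to G)=|P|-\mathrm{mcs}(P,G).$$

We write $P\sqsubseteq G$ when the defect is zero.

Throughout, $N\ge 2$ bounds the input size. Constants, including exponents of running times, may depend on the graph classes, the alphabet and the accuracy.

### 3.2 Classification

A *bundle of width $w$* between two vertices consists of $w$ paths of length two, each with its own middle vertex. We use two families of graphs.

- The *fat star* $S_t$ is a star with $t$ leaves in which every edge is replaced by a bundle of width $t$.
- The *fat double star* $D_t$ is obtained in the same way from the tree with two adjacent centers and $t$ leaves at each center.

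We write $tH$ for $t$ disjoint copies of $H$. A minor-closed class is *proper* if it is not the class of all graphs.

**Theorem 3.1 (Dichotomy).** *Let $\mathcal A$ and $\mathcal B$ be minor-closed classes. Suppose that one of the following holds, possibly after exchanging the two classes.*

- *(H1) For all $t$, $\mathcal A$ contains $tS_t$ and $\mathcal B$ contains $tD_t$.*
- *(H2) For all $t$, $\mathcal A$ contains $tK_{1,2}$, and $\mathcal B$ is the class of all graphs.*

*Then there is $\delta>0$ such that, for unlabeled $P\in\mathcal A$ and $G\in\mathcal B$, it is NP-hard to distinguish $P\sqsubseteq G$ from $\mathrm{def}(P\to G)\ge\delta(|P|+|G|)$.*

*In all other cases, for every fixed alphabet and $\varepsilon>0$, a deterministic polynomial-time algorithm finds a map keeping at least $(1-\varepsilon)\,\mathrm{mcs}(P,G)$ edges for all $P\in\mathcal A$ and $G\in\mathcal B$.*

Table 1 lists the remaining cases, up to exchanging the classes.

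**Table 1: The tractable cases.**

| Case | Condition for some $t$ | Example |
|---|---|---|
| (T1) | $tK_{1,2}\notin\mathcal A$ | bounded vertex cover against arbitrary graphs |
| (T2) | $tS_t\notin\mathcal A$, and $\mathcal B$ is proper | forests or outerplanar graphs against planar graphs |
| (T3) | $tD_t\notin\mathcal A\cup\mathcal B$ | two disjoint unions of fat stars |

The table is exhaustive. If one class contains all graphs, the failure of (H2) gives (T1). If both are proper and one contains every $tD_t$, the failure of (H1) gives (T2). Otherwise (T3) holds. Theorem 3.1 therefore follows from Theorems 5.2 and 6.1.

## 4 Reducing to a Tractable Sub-problem

Fix a small accuracy $\gamma>0$. Each reduction in this section loses an $O(\gamma)$ fraction of an optimal common subgraph. This matters because the optimum can be much smaller than either input.

### 4.1 Bounded Treedepth and Pinning

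An *elimination forest* of $G$ is a rooted forest on $V(G)$ in which every edge of $G$ joins a vertex to one of its ancestors. The *treedepth* is the least height of such a forest, counted in vertices. If the treedepth is at most $d$, every path has fewer than $h:=2^d$ vertices. We use the following known fact.

**Lemma 4.1 (Shifting).** *For a proper minor-closed class and $\gamma>0$ there is a constant $d$ with the following property. Given $G$ in the class, one can compute in polynomial time a list of $O(1)$ vertex sets such that each vertex lies in at most a $\gamma$ fraction of them. For each listed set $X$ one also obtains an elimination forest of $G-X$ of height at most $d$.*

We also need to fix a map on a bounded set $A\subseteq V(P)$. To *pin* $A$ to its image, delete $A$ from $P$ and its image from $G$. Replace each edge $xa$ with label $\lambda$, where $a\in A$ and $x\notin A$, by a loop at $x$ with the new label $(a,\lambda)$. Do the same in $G$, using the name $a$ for the image of $a$.

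Maps between the pinned graphs correspond to extensions of the fixed map. The numbers of kept edges differ by the number kept inside $A$. The alphabet stays bounded.

### 4.2 Rich Vertices

Let $\Sigma_q(G)$ be the graph on $V(G)$ in which two vertices are adjacent if $G$ joins them by $q$ internally disjoint paths of length at least two. Passing to a subgraph of $G$ can only remove edges of $\Sigma_q(G)$.

**Lemma 4.2 (Small Cuts).** *Let $G$ have treedepth at most $d$, and let $q\ge d$. Then $\Sigma_q(G)$ has treedepth at most $d$. Any two vertices in different components of $\Sigma_q(G)$ can be separated in $G$ by deleting at most $c=c(d,q)$ edges.*

Given $t$ and $d$, set $\rho=h+2t$ and $q_0=\rho(th+1)$. A vertex is *rich* if it has degree at least $\rho$ in $\Sigma_{q_0}(G)$.

**Lemma 4.3 (Rich Vertices).** *Let $G$ have treedepth at most $d$.*

1. *If $G$ has no $tS_t$ minor, one can delete at most $tq_0$ vertices so that the resulting graph has no rich vertex.*
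2. *If $G$ has no $tD_t$ minor, one can delete at most $tq_0$ vertices so that, in the resulting graph, each component of $\Sigma_{q_0}$ has at most one rich vertex.*

*The vertices can be found in polynomial time, and both conclusions are inherited by subgraphs.*

### 4.3 A Logarithmic Catalogue

An *$s$-cluster* is a connected graph with a set of at most $s$ vertices, called *hubs*, whose deletion leaves components with at most $s$ vertices each.

**Lemma 4.4 (Catalogue).** *Fix $d$, $q\ge d$, $\rho$, $\gamma$ and the alphabet. There are a constant $s$ and a polynomial-time computable list $\mathcal K$ of $O(\log N)$ $s$-clusters with the following property. Suppose that $|F|\le N$, that $F$ has treedepth at most $d$, and that $\Sigma_q(F)$ has maximum degree less than $\rho$. Then one can delete at most $\gamma|F|$ edges so that every component is isomorphic to a member of $\mathcal K$.*

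For a list $\mathcal K$ of $L=O(\log N)$ connected graphs and $y\in\mathbb N^{\mathcal K}$, let $F(y)$ consist of $y_\kappa$ copies of each $\kappa\in\mathcal K$. Put $\hat y=(y_\kappa|\kappa|)_\kappa$, so that $\|\hat y\|_1=|F(y)|$.

There are too many such vectors to enumerate, so we round them. Let $W=\|\hat y\|_1\le N$. Round each entry of $\hat y$ down to a multiple of $\gamma W/L$, and let $y^\circ$ be the least integer vector whose weighted entries reach these values. Then

$$y^\circ\le y,\qquad |F(y^\circ)|\ge(1-\gamma)|F(y)|. \tag{1}$$

The vector $y^\circ$ is determined by $W$ and by $L$ nonnegative integers with sum at most $L/\gamma$. Hence all rounded vectors lie in a computable set $\mathcal N$ of size $N2^{O(L)}=N^{O(1)}$. We include $0$ in $\mathcal N$.

### 4.4 Modules

In case (T3) we want to treat different rich vertices independently. We cannot just delete the small cuts between them, because an optimal solution may consist mainly of those edges. We use overlapping subgraphs instead, and charge a price for the overlap.

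A *module system* of $G$ is a family of subgraphs $M$, called *modules*. Each has one distinguished vertex, its *terminal*, and an integer *price* $\pi(M)\ge0$.

**Lemma 4.5 (Modules).** *Let $G$ have treedepth at most $d$ and at most one rich vertex in each component of $\Sigma_{q_0}(G)$. One can compute in polynomial time $O(1)$ module systems, with bounded prices, that have the following properties.*

1. *Subgraphs of distinct modules of one system can be made vertex-disjoint, losing a number of edges no larger than the total price of those modules.*
2. *For every $F\sqsubseteq G$, one of the systems admits the following distribution. After at most $\gamma|F|$ edges are deleted, the components of $F$ can be assigned to modules of total price at most $\gamma|F|$, so that each module contains a copy of the disjoint union of the components assigned to it.*
3. *There is a constant $q_1\ge q_0$ such that every non-terminal vertex of every module $M$ has degree less than $\rho$ in $\Sigma_{q_1}(M)$.*

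## 5 Algorithms and Computations

### 5.1 Matching with Many Objectives

For a matching $E$ and vector weights $w$, write $w(E)=\sum_{e\in E}w(e)$.

**Theorem 5.1 (Vector Matching).** *Fix $\varepsilon>0$. Let a loopless multigraph have $m$ edges with weights $w(e)\in\{0,\dots,B\}^L$. In time $2^{O(L)}(mB)^{O(1)}$ one can compute a list of matchings such that, for every matching $E$, some listed $E'$ satisfies*

$$\|w(E')-w(E)\|_1\le\varepsilon\|w(E)\|_1.$$

The dependence $2^{O(L)}$ is what makes our schemes polynomial. Rounding a running sum after each edge would accumulate too much error. The proof instead stores one actual partial solution per state, and analyzes the computation along a random ordering of the unknown matching.

### 5.2 Packing Catalogue Patterns

**Lemma 5.1 (Packing).** *Fix $d$, $s$, $\varepsilon$ and the alphabet. Let $F$ be given as a disjoint union of copies of $O(\log N)$ $s$-clusters. Let $G$ be given with an elimination forest of height at most $d$, and let both graphs have size $O(N)$. A polynomial-time algorithm returns a map from $F$ to $G$. If $F\sqsubseteq G$, the map keeps at least $(1-\varepsilon)|F|$ edges.*

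We say that $F$ *fits* $G$ if this algorithm, run with accuracy $\gamma$, keeps at least $(1-\gamma)|F|$ edges.

### 5.3 The Approximation Schemes

To *settle* a bounded set of vertices, try all choices of partners for them in the other graph, including no partner. Pin the chosen pairs and delete the vertices of the set that have no partner. Each algorithm below tries all the choices it mentions and returns the best map found.

**Case (T1).** Settle the vertices of a maximal family of disjoint copies of $K_{1,2}$ in $P$. Every remaining component of $P$ has at most two vertices. Let $\mathcal K$ list the $O(1)$ possible such components.

For each input graph, form a multigraph with one edge for each embedding of a member $\kappa$. The edge joins the two image vertices, or joins the single image vertex to a private dummy. Its weight is $|\kappa|$ in coordinate $\kappa$ and zero elsewhere. Apply Theorem 5.1 on both sides. For every pair of listed matchings, pair up components of equal type.

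**Case (T2).** Delete a set from Lemma 4.1 in each graph. Settle the set given by Lemma 4.3(1) for $P$. Take the catalogue of Lemma 4.4 with $q=q_0$. For every $y\in\mathcal N$, map $F(y)$ to both graphs by Lemma 5.1, and retain the edges kept by both maps.

**Case (T3).** Delete a set from Lemma 4.1 in each graph. Settle the sets given by Lemma 4.3(2), and choose a module system on each side.

For a module $M$, let $M^*$ be the result of pinning its terminal under the common name $*$. Take the catalogue of Lemma 4.4 with $q=q_1$, over the alphabet that includes the labels $(*,\lambda)$. A member is *attached* if it has a loop with such a label, and *free* otherwise.

Form a multigraph whose vertices are the modules and a private dummy for each module. Below, $z\in\mathcal N$ is supported on attached members, and $y,y'\in\mathcal N$ are supported on free members.

- Let $M$ be a module of $P$ and $M'$ a module of $G$ whose terminals have the same label. Let $j$ be the number of loop labels common to the two terminals. If $F(z+y)$ fits $M^*$ and $F(z+y')$ fits $M'^*$, add an edge $MM'$ of weight
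$$\bigl(|F(z)|+j,\ \hat y,\ \hat y',\ \pi(M)+\pi(M')\bigr).$$
- If $F(y)$ fits a module $M$ of $P$, join $M$ to its dummy with weight $(0,\hat y,0,\pi(M))$.
- If $F(y')$ fits a module $M'$ of $G$, join $M'$ to its dummy with weight $(0,0,\hat y',\pi(M'))$.

Apply Theorem 5.1. For each listed matching, pair the terminals and attached components of matched modules, and pair free components of equal type globally. Remove overlaps by Lemma 4.5(1), and retain the edges that survive on both sides.

**Theorem 5.2 (Approximation Schemes).** *In cases (T1), (T2) and (T3), for a fixed alphabet and fixed $\gamma$, these algorithms run in polynomial time and keep at least $(1-C\gamma)\,\mathrm{mcs}(P,G)$ edges, where $C$ is an absolute constant.*

## 6 Hard Instances

We reduce from three-dimensional matching. An instance has three disjoint classes of $n$ elements and a set $\mathcal T$ of triples $(x,y,z)$, with one element from each class. We use the following result of Petrank (1994). There are constants $B_0$ and $\alpha>0$ such that, when each element lies in at most $B_0$ triples, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with at most $(1-\alpha)n$. We may assume that each element lies in some triple.

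**Encoding names by sizes.** Let $k=\max\{100,\lceil\log_2 3n\rceil\}$ and $a=2^{40}$. Give each element $u$ a set $J(u)\subseteq\{1,\dots,ak\}$ of size $k$, so that different sets share at most $k/20$ members. Appendix H constructs these sets. Put $W=100^{ak}$, which is polynomial in $n$.

To *tag* a vertex $v$ with $u$, add $W/100^j$ new vertices for each $j\in J(u)$, and join each of them to $v$ by a bundle of width $100^j$. We call these vertices *satellites of index $j$*. A tag contains $kW$ paths of length two, with $W$ paths for each index. The construction uses no labels.

**The host $G$.** For every triple $\tau=(x,y,z)$, join two *centers* $b_\tau$ and $c_\tau$ by a bundle of width $kW$. Tag $b_\tau$ with $y$, and tag $c_\tau$ with both $x$ and $z$.

**The pattern $P$.** For every element of the second or third class, take one center tagged with that element. For an element $x$ of the first class that lies in $n_x$ triples, take $n_x-1$ *blockers*. A blocker is a center tagged with $x$ and joined to one further vertex by a bundle of width $kW$.

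For large $t$, the pattern is a subgraph of $tS_t$ and the host is a subgraph of $tD_t$.

**Theorem 6.1 (Hardness).** *Under (H1) or (H2) there is $\delta>0$ such that, for unlabeled $P\in\mathcal A$ and $G\in\mathcal B$, it is NP-hard to distinguish $P\sqsubseteq G$ from $\mathrm{def}(P\to G)\ge\delta(|P|+|G|)$. The same holds when both graphs are required to be connected, planar and of treewidth two.*

## 7 Extensions

### 7.1 Graph Edit Distance

With unit costs for edge insertions and deletions, and with isolated vertices free, the edit distance is $|P|+|G|-2\,\mathrm{mcs}(P,G)$. Theorem 3.1 gives the following at once.

**Corollary 7.1.** *Assume P ≠ NP, and fix the alphabet and two minor-closed classes. Edit distance between their members can be estimated in polynomial time within $\varepsilon(|P|+|G|)$ for every fixed $\varepsilon>0$ if and only if neither (H1) nor (H2) holds in either order.*

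### 7.2 A Monotone Containment Feature

The pruning rules of Yoshida et al. (2020) need a feature that does not increase along the mining tree, in which each pattern is a subgraph of its children.

**Corollary 7.2.** *Let $(\mathcal A,\mathcal B)$ be a tractable pair, with the alphabet and $\varepsilon>0$ fixed. For $G\in\mathcal B$ and any mining tree of patterns from $\mathcal A$, one can compute a score $\sigma(P)$ in polynomial time per visited pattern. The score does not decrease along the tree and satisfies*

$$\mathrm{def}(P\to G)-\varepsilon|P|\ \le\ \sigma(P)\ \le\ \mathrm{def}(P\to G).$$

*Proof.* Let $A(P)$ be the number of edges kept by the scheme. The value $\max\{0,(1-\varepsilon)|P|-A(P)\}$ satisfies both inequalities. Let $\sigma(P)$ be the maximum of this value over $P$ and its ancestors. The upper bound persists because a subpattern has no larger defect. ∎

Thus $\exp(-\sigma(P))$ has the required monotonicity. By Theorem 6.1, unless P = NP, no polynomial-time score achieves these inequalities for small $\varepsilon$ on connected planar graphs, whether or not it is monotone.

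## 8 Conclusions

We classified the pairs of minor-closed classes on which subgraph containment can be approximated to any fixed accuracy in polynomial time, assuming P ≠ NP. Among proper classes, the only obstruction is a forest of fat stars compared with a forest of fat double stars.

The algorithms assume a fixed alphabet and exact label matches. Their exponents depend very rapidly on the accuracy, so they establish tractability and are not practical methods. We leave open whether the exponent can be made independent of the accuracy, and what the best approximation ratio is for planar graphs.

# Appendix

## A Proof of Lemma 4.1 (Shifting)

Demaine et al. (2005) prove that, for each fixed $a$, the vertices of a graph in a proper minor-closed class can be partitioned in polynomial time into $a$ sets, so that deleting any one leaves bounded treewidth. Take $a\ge2/\gamma$ and delete one set. Extend the remainder to a chordal graph of bounded clique number $\omega$ (Bodlaender, 1996).

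We now recall the layering argument for chordal graphs, to show that it is constructive. In a breadth-first layering of a connected chordal graph with an edge, each layer has smaller clique number. Moreover, the neighbors in layer $i$ of a connected subgraph of the deeper layers form a clique. Both facts follow from Observation 7 and Lemma 8 of Dvořák and Sereni (2019).

Choose a residue modulo $b$, delete the layers with that residue, and recurse on the disjoint union of the layers. There are $b^{\omega-1}$ outcomes, and each vertex is deleted in at most an $\omega/b$ fraction of them.

Within a block of consecutive surviving layers, stack the elimination forests. Each component of the deeper layers is hung below the lowest vertex of its neighboring clique, if it has one. Each level of recursion multiplies the height by at most $b$. Taking $b\ge2\omega/\gamma$ proves the lemma with $d=b^{\omega-1}$. ∎

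## B Proofs of Lemmas 4.2 (Small Cuts) and 4.3 (Rich Vertices)

**Lemma 4.2.** If two vertices are incomparable in an elimination forest, every path between them contains one of their fewer than $d$ common ancestors. They are therefore not adjacent in $\Sigma_q(G)$, and the same forest serves for $\Sigma_q(G)$.

Suppose that $u$ and $v$ cannot be separated by $c$ edges. By Menger's theorem, they are joined by more than $c$ edge-disjoint paths. Each has fewer than $h$ vertices, and each vertex set supports at most $h!$ paths.

The sunflower lemma (Erdős and Rado, 1960) says that a sufficiently large family of sets of bounded size has a subfamily of any prescribed size whose pairwise intersections all coincide. So, for large $c$, there are $q+1$ paths that pairwise meet in exactly one set $Y\ni u,v$ and visit $Y$ in the same order.

Consecutive vertices of $Y$ are joined by $q+1$ internally disjoint subpaths. Since the paths are edge-disjoint, at most one of these is a single edge. Hence $Y$ forms a path from $u$ to $v$ in $\Sigma_q(G)$. ∎

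**Lemma 4.3.** Suppose that two rich vertices lie in one component of $\Sigma_{q_0}(G)$. Join them there by a path, which has fewer than $h$ vertices. Add $t$ further neighbors of each end, all distinct. This gives a tree with fewer than $\rho$ vertices.

Replace each tree edge by $t$ paths of $G$ of length at least two, choosing the paths one at a time. Fewer than $\rho(th+1)=q_0$ vertices are ever used. So one of the $q_0$ available paths always has an unused interior.

The resulting subgraph has fewer than $q_0$ vertices. It has a $D_t$ minor, obtained by shortening the paths and contracting all but one bundle between the two rich vertices. In the same way, a single rich vertex gives a subgraph with fewer than $q_0$ vertices and an $S_t$ minor.

Now find, by exhaustive search, a maximal family of disjoint subgraphs that have at most $q_0$ vertices and contain the relevant minor. The family has fewer than $t$ members. Deleting their vertices proves each claim. Inheritance follows from the monotonicity of $\Sigma_{q_0}$. ∎

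## C Proof of Lemma 4.4 (Catalogue)

By Lemma 4.2, each component of $\Sigma_q(F)$ has diameter less than $h$, and hence at most $\rho^h$ vertices. Call a vertex a hub if its degree in $F$ exceeds $K=4c/\gamma$, where $c=c(d,q)$. There are at most $2|F|/K$ hubs.

While a component of the current graph contains hubs from different components of the original $\Sigma_q(F)$, separate two such hubs by deleting at most $c$ edges. Each step increases the number of components that contain a hub. So at most $\gamma|F|/2$ edges are deleted.

Every component now has at most $\rho^h$ hubs. Deleting them leaves pieces of degree at most $K$ and diameter less than $h$. Thus every component is an $s$-cluster for a constant $s$.

An $s$-cluster is determined by the labeled graph on its hubs and by the multiplicities $m_1,\dots,m_\tau$ of its piece types. A type records a piece together with its edges to the hubs. The number $\tau$ is a constant, and each piece accounts for between $1$ and $b=O(1)$ edges.

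If $2^j\le\sum_i m_i<2^{j+1}$, round every $m_i$ down to a multiple of

$$\max\{1,\lfloor\gamma2^j/(2\tau b)\rfloor\}.$$

This deletes at most a $\gamma/2$ fraction of the edges of the cluster. For each $j\le\log_2N$ there are $O(1)$ possible outcomes, and each has $O(1)$ component types. Let $\mathcal K$ list these components and the $O(1)$ clusters without pieces. ∎

## D Proof of Lemma 4.5 (Modules)

**The tree of cuts.** Let $R$ consist of the rich vertices and one vertex from each component of $G$ that has no rich vertex. By Lemma 4.2, any two members of $R$ are separated by at most $c$ edges.

In each component, the construction of Gomory and Hu (1961) gives a tree on the members of $R$ and a partition of the vertices into sets $V_r\ni r$. Each tree edge $rr'$ divides these sets into the two sides of a minimum $r$–$r'$ cut.

Root each tree and call its root *top*. Let $X_r$ be the union of $V_{r'}$ over the descendants $r'$ of $r$, including $r$. The set $\partial_r$ of edges leaving $X_r$ has size at most $c$. It is empty if $r$ is top.

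The trees have height at most $H=(2c+1)^h$. To see this, take a downward path $r_1,r_2,\dots$ from a top node. Identify each set $X_{r_i}\setminus X_{r_{i+1}}$, and the last set $X_{r_i}$, to a single vertex. The result is connected, has degree at most $2c$, and has diameter less than $h$.

**The system for a constant $K$.** For each non-top $r$, let $B_r\subseteq X_r$ be the set of ends of $\partial_r$ in $X_r$. Consider the subgraphs of $G[X_r]$ that consist of $B_r$ and at most $K$ edges with their ends. Up to labeled isomorphism fixing $B_r$ pointwise, there are boundedly many.

Find one representative of each by exhaustive search, and let $Q_r$ be their union. Together, $Q_r$ and $\partial_r$ have at most $p=p(K)$ edges, where we choose the constant $p\ge K$.

The module $M_r$ consists of $G[V_r]$ and, for every child $s$ of $r$, the graph $Q_s$ and the edges $\partial_s\setminus\partial_r$. Its terminal is $r$. Its price is $0$ if $r$ is top, and $p$ otherwise.

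**Property 1.** Let $U$ index the modules used. For $r\in U$ and each child $s$ whose subtree meets $U$, delete the vertices of $Q_s$ from the subgraph chosen in $M_r$. Each such deletion loses at most $p$ edges.

The subgraphs are now disjoint. Incomparable nodes have disjoint sets $X_r$, and the subgraph of a node avoids every child subtree that contains a used node.

Charge the pair $(r,s)$ to a highest member of $U$ in the subtree of $s$. That member is not top, and $r$ is its nearest proper ancestor in $U$. So it is charged only once.

**Property 2.** Put $\beta=\gamma/(3H)$, $K_0=\lceil c/\beta\rceil$ and $K_{i+1}=\lceil p(K_i)/(\beta\gamma)\rceil$. We use the systems with $K=K_i$ for $0\le i<\lceil1/\beta\rceil$.

Regard $F$ as a subgraph of $G$, and let $f(r)$ count its edges inside $X_r$. Then $\sum_r f(r)\le H|F|$. Hence for some $i$,

$$\sum_{r:\ K_i<f(r)\le K_{i+1}}f(r)\ \le\ \beta H|F|.$$

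Use the system with $K=K_i$. Call $r$ *heavy* if it is top or $f(r)>K$. Ancestors of heavy nodes are heavy. Delete $\partial_r$ from $F$ for all heavy $r$, which loses at most $cH|F|/K\le\beta H|F|$ edges.

The remainder splits into disjoint graphs $F_r$, one for each heavy $r$. The graph $F_r$ lives on $X_r$ minus the sets $X_s$ of heavy children. Inside $X_s$ for any other child $s$, it has at most $K$ edges. Replace that part by its representative in $Q_s$. The replacement fixes $B_s$, so $F_r\sqsubseteq M_r$.

Finally, discard each non-top $F_r$ with fewer than $p/\gamma$ edges. The loss is at most

$$\sum_{r:\ f(r)>K_i}\min\{f(r),p/\gamma\}\ \le\ \beta H|F|+\frac p\gamma\cdot\frac{H|F|}{K_{i+1}}\ \le\ 2\beta H|F|.$$

The total loss is at most $\gamma|F|$. Each remaining module has price at most $\gamma|F_r|$, so the total price is at most $\gamma|F|$.

**Property 3.** Choose $q_1\ge q_0$ larger than all values of $p$. The vertices of $V_r\setminus\{r\}$ are not rich in $G$. The vertices of $Q_s$ have degree at most $p$ in $M_r$, so they are isolated in $\Sigma_{q_1}(M_r)$. ∎

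## E Proof of Theorem 5.1 (Vector Matching)

In this proof $\gamma=1/J$ for an integer $J\ge\max\{2,14/\varepsilon\}$, and $\|\cdot\|$ is the Euclidean norm. To guess a quantity means to try all its values.

Fix a matching $E$ and guess $\|w(E)\|_1$. If it is zero, the empty matching suffices. Otherwise rescale so that $\|w(E)\|_1=L$. Any nonnegative vector of $\ell_1$ norm at most $L$ can be guessed within Euclidean error $\gamma\sqrt L$, by rounding its entries down to multiples of $\gamma$. There are $2^{O(L)}$ such guesses.

Guess $\theta\in\{\gamma^2,\dots,\gamma^{J+1}\}$ such that the edges of $E$ with $\ell_1$ norm in $(\gamma\theta,\theta]$ have total norm at most $\gamma L$. Call an edge *small* if its $\ell_1$ norm is at most $\gamma\theta$, and *big* if it exceeds $\theta$. Let $E_s$ and $E_b$ be the corresponding parts of $E$.

### E.1 Small edges

Put $T^*=(1-\gamma)w(E_s)$, and guess its rounding $T$. Start with the empty matching $I$. Repeatedly change at most $4J$ small edges, keeping $I$ a matching, whenever this decreases $\|w(I)-T\|^2$. In the original scale this potential is a polynomially bounded multiple of $1/(JL)^2$. So the search ends in polynomial time.

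Consider the final $I$ and put $D=w(I)-T$. The union of $E_s$ and $I$ consists of alternating paths and cycles, where a common edge counts as a cycle of length two. Number the edges of $E_s$ consecutively along each component.

For each residue modulo $J$, remove the edges of $E_s$ with that residue. Every resulting component has at most $4J$ edges. Exchanging its $I$-edges for its $E_s$-edges is an allowed move. Let $\Delta$ range over the weight changes of these moves, for all $J$ residues. Then

$$\sum\Delta=(J-1)w(E_s)-Jw(I)=J(T^*-T-D).$$

Small edges have $\ell_1$ norm at most $\gamma^3$, so

$$\sum\|\Delta\|^2\le4J\gamma^3\cdot J\bigl(\|w(E_s)\|_1+\|w(I)\|_1\bigr)\le4J\gamma^2\bigl(2L+\sqrt L\|D\|\bigr).$$

Local optimality gives $2\langle D,\Delta\rangle+\|\Delta\|^2\ge0$ for each move. Sum these inequalities and put $x=\|D\|/\sqrt L$. This yields $x^2\le\gamma x+2\gamma^2(2+x)$, and hence $x\le4\gamma$. Therefore

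$$\|w(I)-w(E_s)\|_1\le6\gamma L. \tag{2}$$

### E.2 Big edges

Guess the number $k\le L/\theta$ of edges in $E_b$, and assume $k\ge1$. By Alon et al. (1995), one can construct $2^{O(k)}\log m$ colorings of the vertices with $2k$ colors, such that any $2k$ vertices receive distinct colors in one of them. Guess a coloring that is injective on the ends of $E_b$.

Write $w(e)=u(e)+v(e)$, where the entries of $u(e)$ are nonnegative multiples of $\gamma^2$ and those of $v(e)$ lie in $[0,\gamma^2)$. Guess the rounding $T$ of $v(E_b)$.

Consider matchings $I'$ whose ends have distinct colors and which satisfy $\|u(I')\|_1\le L$. The *state* of $I'$ is its set of colors together with $u(I')$. There are $2^{O(L)}$ states.

We store at most one matching per state, starting with the empty matching. To fill the states with $i$ edges, consider all one-edge extensions of the stored matchings with $i-1$ edges. In each state keep an extension that minimizes

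$$\|v(I')-(i/k)T\|.$$

For the analysis, order $E_b$ uniformly at random as $e_1,\dots,e_k$. By induction, the state of each prefix $\{e_1,\dots,e_i\}$ holds a matching $I_i$, because $I_{i-1}+e_i$ is a candidate for it. The vector $D_i=v(I_i)-(i/k)T$ depends only on the prefix, and

$$\|D_{i+1}\|\le\|D_i+v(e_{i+1})-T/k\|.$$

Let $\mu_i$ be the mean of $v$ over the $k-i$ remaining edges. Put $\sigma^2=\frac1k\sum_{e\in E_b}\|v(e)\|^2$, so that $k\sigma^2\le\gamma^2L$. Given the prefix, $v(e_{i+1})$ has mean $\mu_i$. Thus

$$\mathbb E\|D_{i+1}\|^2\le\mathbb E\|D_i+\mu_i-T/k\|^2+\sigma^2.$$

The variance bound for sampling without replacement gives $\mathbb E\|\mu_i-\mu_0\|^2\le\sigma^2/(k-i)$. Also $\|\mu_0-T/k\|\le\gamma\sqrt L/k$. For $x_i=(\mathbb E\|D_i\|^2)^{1/2}$, the triangle inequality now gives

$$x_{i+1}^2\le(x_i+\eta_i)^2+\sigma^2,\qquad \eta_i=\frac{\sigma}{\sqrt{k-i}}+\frac{\gamma\sqrt L}{k}.$$

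By induction, $x_i\le\sigma\sqrt i+\sum_{j<i}\eta_j$. Hence $x_k\le3\sigma\sqrt k+\gamma\sqrt L\le4\gamma\sqrt L$.

The final state does not depend on the ordering, so $\|D_k\|=x_k$. Since $u(I_k)=u(E_b)$,

$$\|w(I_k)-w(E_b)\|_1\le5\gamma L. \tag{3}$$

### E.3 Combination

For all guesses and all final states, combine the stored matching with $I$, dropping the edges of $I$ that meet it. At most $2k$ small edges are dropped, and their total norm is at most $2k\gamma\theta\le2\gamma L$.

For the correct guesses, add this loss to (2), (3) and the weight of the intermediate edges. The total error is at most $14\gamma L\le\varepsilon\|w(E)\|_1$. ∎

## F Proof of Lemma 5.1 (Packing)

We use induction on $d$, for all values of the other constants. The case $d=0$ is trivial.

**Connected hosts.** We may assume that the elimination forest is a tree, with root $v$. If an embedding of $F$ avoids $v$, apply the induction hypothesis to $G-v$.

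Otherwise, guess the vertex $u$ mapped to $v$ and the images of the hubs of the cluster containing $u$. Pin these at most $s+1$ vertices. The cluster breaks into components with at most $s$ vertices, which have $O(1)$ types. The other clusters are unchanged, and the height of the host drops. The induction hypothesis applies, and we return the best result over all guesses.

**General hosts.** Write $F=F(y)$, and take $\gamma=\min\{\varepsilon,1\}/4$ in the definition of $\mathcal N$. For each component $G_i$ and each $x\in\mathcal N$, run the connected case on $F(x)$ and $G_i$ with accuracy $\gamma$. If it keeps at least $(1-\gamma)|F(x)|$ edges, join a node $i$ to a private dummy by an edge of weight $\hat x$.

An embedding of $F$ gives a decomposition $y=\sum_i y_i$ with $F(y_i)\sqsubseteq G_i$. By (1), the vectors $y_i^\circ$ form a matching whose weight is within $\gamma|F|$ of $\hat y$. So Theorem 5.1, with accuracy $\gamma$, lists a matching of weight $Y$ with $\|Y-\hat y\|_1\le2\gamma|F|$.

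The maps stored for this matching have disjoint images. Together they lose at most $\gamma\|Y\|_1\le2\gamma|F|$ edges. After surplus copies are discarded, they give a map keeping at least $(1-4\gamma)|F|$ edges of $F$.

The recursion has constant depth, and each call makes polynomially many further calls. ∎

## G Proof of Theorem 5.2 (Approximation Schemes)

All enumerations have polynomial size. Every use of Theorem 5.1 has dimension $O(\log N)$ and polynomially bounded weights, and we run it with accuracy $\gamma$. So the running times are polynomial.

Under uniform choices in Lemma 4.1, each edge of an optimal common subgraph is lost with probability at most $4\gamma$. Settling vertices loses nothing for the correct choice of partners. It therefore suffices to approximate an optimal common subgraph $F$ of the reduced graphs. Below, $\wedge$ is the coordinatewise minimum, and the constants in $O(\gamma)$ are absolute.

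**Case (T1).** Fewer than $3t$ vertices are settled. We have $F=F(y)$ for some $y$, and both multigraphs have a matching of weight $\hat y$. The two lists contain weights $Y$ and $Y'$ within $\gamma|F|$ of it. Pairing equal types keeps $\|Y\wedge Y'\|_1\ge(1-2\gamma)|F|$ edges.

**Case (T2).** The reduced pattern has no rich vertex, so neither does $F$. Lemma 4.4 and (1) give $y\in\mathcal N$ with $F(y)\sqsubseteq F$ and $|F(y)|\ge(1-2\gamma)|F|$. Each of the two maps from Lemma 5.1 loses at most $\gamma|F|$ further edges.

**Case (T3).** Consider any matching, and write its weight as $(Z,Y,Y',\Pi)$. Its paired terminals and components have $Z+\|Y\wedge Y'\|_1$ edges. The stored maps lose at most $\gamma(2Z+\|Y\|_1+\|Y'\|_1)$ of them, and removing overlaps loses at most $\Pi$. So the resulting map keeps at least

$$\Phi=Z+\|Y\wedge Y'\|_1-\Pi-\gamma\bigl(2Z+\|Y\|_1+\|Y'\|_1\bigr)$$

edges. The function $\Phi$ is Lipschitz in the $\ell_1$ norm, with an absolute constant. By Theorem 5.1, it is enough to exhibit a matching of norm at most $3|F|$ with $\Phi\ge(1-O(\gamma))|F|$.

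Apply Lemma 4.5(2) to $F$ on both sides and delete both edge sets. Call the result $F_1$. Each component of $F_1$ is embedded in one module on each side, and the modules used have total price at most $2\gamma|F|$.

Call a vertex of $F_1$ a *root* if both of its images are terminals. Each module receives at most one root. So the roots define a matching between modules, and each component of $F_1$ contains at most one root. Pin all roots under the name $*$, set their own loops aside, and call the result $F_2$.

Every vertex of $F_2$ has a non-terminal image on at least one side. By Lemma 4.5(3), it has degree less than $\rho$ in $\Sigma_{q_1}(F_2)$. Lemma 4.4 therefore reduces $F_2$ to catalogue components, losing at most $\gamma|F|$ edges.

For each root, let $z$ count its attached components. For each used module, let $y$ count the free components assigned to it. If a module $M$ receives a root, then $F(z+y)\sqsubseteq M^*$, and the same $z$ occurs in its partner module. If it receives no root, then $F(y)\sqsubseteq M$.

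Round each $z$ and each $y$ separately by (1). The containments persist, so the corresponding edges belong to the multigraph. They form a matching.

Before rounding we have $Y=Y'$, and the root loops, attached components and free components together have between $(1-3\gamma)|F|$ and $|F|$ edges. Rounding changes the weight by at most $2\gamma|F|$, and $\Pi\le2\gamma|F|$. Hence $\Phi\ge(1-O(\gamma))|F|$.

It remains to bound the norm, because $j$ counts all loops common to two terminals and may include loops absent from $F_1$. The paired terminals are distinct vertices of the reduced graphs, so these common loops form a common subgraph and number at most $|F|$. In fact they all lie in $F$: the construction in Appendix D does not move vertices of $V_r$, so each root keeps its original pair of images, and $F$ is optimal. Thus $Z+\|Y\|_1\le|F|$ and $\|Y'\|_1\le|F|$, and the norm is at most $3|F|$ for $\gamma\le1/2$. ∎

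## H Proof of Theorem 6.1 (Hardness)

### H.1 Fat stars against fat double stars

**The index sets.** A word in $\{1,\dots,a\}^k$ agrees in more than $k/20$ positions with at most $2^ka^{19k/20}=2^{-k}a^k$ words. A greedy search therefore finds $2^k\ge3n$ words with pairwise agreement at most $k/20$, in polynomial time. Convert a word $(w_1,\dots,w_k)$ to the set $\{(i-1)a+w_i:1\le i\le k\}$.

Counting edges gives $|G|=8kW|\mathcal T|$ and $|P|=4kW|\mathcal T|$. Hence $|P|+|G|\le12B_0nkW$.

**Completeness.** Given a perfect matching, place the blockers of each $x$ on the unchosen triples containing $x$. For a chosen triple $\tau=(x,y,z)$, place the centers tagged $y$ and $z$ on $b_\tau$ and $c_\tau$. This extends to an embedding of $P$.

**Soundness.** Consider a map that loses $\lambda$ edges. A bundle path *survives* if both of its edges are kept, so at most $\lambda$ paths fail. The number of surviving paths in a bundle is at most the number of common neighbors of the images of its ends. In $G$, this number is the width for the two ends of a bundle, at most two for two middle vertices, and zero otherwise.

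*Claim. If a center $v$ tagged $u$ is not mapped to a center tagged $u$, at least $kW/2$ paths of its tag fail.*

If $v$ is unmapped, no path survives. If its image is not a center, the image has degree at most $W$, so at most $W$ paths survive. Otherwise its image is a center with at most two tags, both different from $u$. We bound the surviving paths in three groups.

- At most one satellite of $v$ is mapped to the other center of the triple. It contributes at most $W$ paths.
- At most $k/10$ indices of $J(u)$ occur in the tags of the image. They contribute at most $kW/10$ paths.
- Let $j$ be any other index of $J(u)$. Its satellites that are mapped to satellites of smaller index contribute at most $W/100$ paths in total. The image of $v$ has at most $2\sum_{i>j}W/100^i$ satellites of larger index, and each accounts for at most $100^j$ paths. These contribute at most $2W/99$ paths.

The total is at most $W+kW/10+kW/30<kW/2$, which proves the claim.

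Similarly, if the ends of a blocker's wide bundle are not mapped to the two centers of one triple, at most $W$ of its $kW$ paths survive. Call a component of $P$ *faulty* if either failure occurs in it. The number $f$ of faulty components is at most $2\lambda/(kW)$.

A non-faulty blocker of $x$ occupies both centers of a triple containing $x$. Let $\mathcal U$ be the set of triples not occupied in this way. There are $|\mathcal T|-n$ blockers, so $n\le|\mathcal U|\le n+f$.

Every element of the first class lies in a triple of $\mathcal U$. So does every other element whose component is not faulty. Thus $\mathcal U$ covers at least $3n-f$ elements.

Select one incidence with $\mathcal U$ for each covered element. At most $4f$ incidences are unselected. Removing their triples leaves at least $n-4f$ disjoint triples. In a no-instance this forces $f\ge\alpha n/4$, and therefore

$$\lambda\ \ge\ \frac{\alpha nkW}{8}\ \ge\ \frac{\alpha}{96B_0}\,(|P|+|G|).$$

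**Connected instances.** Add to each graph one vertex adjacent to all its centers. Every block is then an edge or a graph $K_{2,r}$, so both graphs are connected, planar and of treewidth two. The embedding in the completeness proof sends centers to centers, so it extends. The $O(n)$ new edges change the defect by $O(n)=o(nkW)$, so the gap persists with a smaller constant.

### H.2 Paths against arbitrary graphs

We use a standard path-partition gadget of the kind found in Dyer and Frieze (1985), and check that it preserves the gap.

The host has one vertex for each element. For each triple $(x,y,z)$ it has a new path $m_xm_ym_z$. For each element $u$ of that triple it has two more new vertices $a_u$ and $b_u$, where $a_u$ is adjacent to $b_u$, $m_u$ and $u$. The pattern is $(n+3|\mathcal T|)K_{1,2}$. Both graphs have $O(n)$ edges and the same number of vertices.

Given a perfect matching, cover a chosen gadget and its elements by the central path and the three paths $b_ua_uu$. Cover every other gadget by the paths $b_ua_um_u$. This embeds the pattern.

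Conversely, if a map loses $\lambda$ edges, its intact paths cover all but at most $3\lambda$ vertices. Suppose that all nine vertices of a gadget are covered. Each leaf $b_u$ then lies on $b_ua_uu$ or on $b_ua_um_u$. Any remaining central vertices can be covered only by the whole central path. So the gadget covers all three of its elements or none.

At most $3\lambda$ elements are uncovered, and at most $9\lambda$ belong to a triple whose gadget is not fully covered. Hence there are at least $n-4\lambda$ disjoint triples. In a no-instance, $\lambda\ge\alpha n/4$, which is a constant fraction of $|P|+|G|$. ∎
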